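# On the Robustness of a Factorized Distribution Algorithm with Truncation Selection to Neglected Dependencies

Claude

*Autonomous unpublished manuscript*

## Non-Technical Abstract

An Estimation of Distribution Algorithm (EDA) fits a probability model to the best solutions in a sample and then draws a new sample from that model. An affordable model must ignore most interactions between the parts of a problem. These interactions can mislead the search, and one might expect the damage to grow in proportion to the number of parts. We prove that for a Factorized Distribution Algorithm with truncation selection and a large enough population, it grows at most like the square root of that number. We assume that each part has few possible values and that the ignored interactions can overturn only small improvements. In the worst case, no method that examines a moderate number of solutions can do much better.

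## Abstract

We study the Factorized Distribution Algorithm (FDA) with truncation selection when its model omits interactions that are present in the objective function $f$. The variables form $m$ blocks, each with a bounded number of values, and $g$ is a sum of arbitrary functions of single blocks. We assume only that $f$ increases under every change that lowers no term of $g$ and raises $g$ by more than $\delta$. This holds with $\delta=2\eta$ whenever $|f-g|\le\eta$.

We prove that FDA with independent blocks, uniform initialization and any fixed selection ratio samples, with high probability, a point whose $g$-value is within $O(\delta\sqrt m)$ of the maximum. With a suitable finite population this takes $O(m^2\ln^2m)$ evaluations, whatever the values of the subfunctions. The error is optimal up to a factor $O(\sqrt{\ln m})$ among all black-box algorithms with polynomially many evaluations. For infinite populations, we extend the error bound to subfunctions with a common overlap and show that its order is exact.

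**Keywords:** Estimation of Distribution Algorithms, Factorized Distribution Algorithms, Truncation Selection, Finite Population, Adversarial Perturbation.

## 1 Introduction

FDA [2] is an EDA whose probability model is read off from an additive decomposition of the objective function. When every subfunction has a single variable, it is the Univariate Marginal Distribution Algorithm (UMDA) [3].

Zhang [1] proved that FDA with truncation selection and an infinite population converges globally on a class of continuous sums of two subfunctions. The model there contains every interaction of the objective function. That paper raises the general question of which dependencies an EDA needs to use, and it leaves finite populations open. In practice a decomposition is rarely exact, so one also needs to know the cost of the interactions that are left out. The closest earlier results fall into two groups.

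- *Runtime analyses of EDAs* (see [4]). The compact genetic algorithm tolerates Gaussian noise on OneMax [5]. It also reaches a $(1-\varepsilon)$ fraction of correct bits when an independent Gaussian value is permanently added at each point [6]. Doerr [7] analyzed it on functions that differ from OneMax only near the optimum. In these results the underlying weights are equal, and the perturbation is random or confined to a small region.
- *Algorithms designed for approximately linear functions.* Suppose that $f$ is within $\eta$ of a linear function of $m$ bits. Chierichetti et al. [8] and Feige et al. [9] learn $f$ up to an error $O(\eta\sqrt m)$ from polynomially many values, which is nearly optimal [8]. Dinur and Nissim [10] studied the related problem of reconstructing a bit string from perturbed subset sums. These methods compute with numerical values, whereas truncation selection sees only a ranking.

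We show that the unmodified FDA, with a finite population and bounded blocks that do not overlap, attains the error $O(\eta\sqrt m)$ for arbitrary subfunctions and a worst-case perturbation. By contrast, the (1+1) evolutionary algorithm can be left with an error $\Omega(\eta m/\ln m)$ after polynomially many evaluations.

Our hypothesis is also weaker than closeness to an additive function. It constrains only the ranking of pairs in which one point is at least as good as the other in every block. We know of no earlier guarantee of this kind for an EDA. Unlike [1], we work on finite domains throughout.

The proof starts from an observation in [1]: for a separable function, selection moves every marginal distribution towards better values. This fails once interactions are neglected. We replace it with an inequality that bounds the total movement in the wrong direction by a small fraction of the progress made in the same generation. Sampling errors are treated with martingales, as is usual in studies of genetic drift [11].

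## 2 Factorized Distribution Algorithm

We consider the problem

$$\max f(X),\qquad X=(X_0,X_1,\dots,X_m)\in D=D_0\times D_1\times\dots\times D_m,$$

where $m\ge2$, the set $D_0$ is finite, and $2\le|D_i|\le q$ for $i\ge1$. The model of FDA is the one suited to an additively decomposable function

$$g(X)=\sum_{i=1}^m g_i(X_0,X_i).$$

The overlap $X_0$ may be absent. The algorithm knows the blocks but not $g$, and it evaluates only $f$. We write $f^*$ and $g^*$ for the maxima of $f$ and $g$.

### 2.1 The algorithm

Fix a selection ratio $0<\alpha<1$ and a population size $N$, and put $M=\lfloor\alpha N\rfloor$.

**Step 0 Initialization** Let $t=1$ and let $p(X,1)$ be uniform on $D$.

**Step 1 Sampling** Draw $N$ independent points from $p(X,t)$. They form $Pop(t)$.

**Step 2 Truncation Selection** Keep as parents the $M$ points with the largest values of $f$, breaking ties uniformly at random. Let $p^s(X,t)$ be their empirical distribution.

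**Step 3 Estimation** Put

$$p(X,t+1)=p^s(X_0,t)\prod_{i=1}^m p^s(X_i\mid X_0,t),\tag{1}$$

increase $t$ by one, and return to Step 1.

For $m=2$, (1) is the factorization studied in [1]. Constants, including those hidden in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $q$ and $\alpha$.

### 2.2 The model of infinite population

In this model, the threshold $\beta(t)$ is the largest number such that $\{f\ge\beta(t)\}$ has probability at least $\alpha$ under $p(X,t)$. The parents have the distribution

$$p^s(X,t)=s_t(X)\,p(X,t)/\alpha .$$

Here $s_t=1$ where $f>\beta(t)$ and $s_t=0$ where $f<\beta(t)$. Where $f=\beta(t)$, it is the constant that makes the total mass one. The next distribution is given by (1).

We will use the known fact [12] that

$$\beta(t+1)\ge\beta(t).\tag{2}$$

To see this, note that $p(\cdot,t+1)$ maximizes $\sum_Xp^s(X,t)\ln p(X)$ among the distributions $p$ that factorize as in (1), and that $p(\cdot,t)$ is one of them. By Jensen's inequality, $p(X,t+1)/p(X,t)$ has mean at least one under $p^s(X,t)$. Hence $\sum_Xs_t(X)p(X,t+1)\ge\alpha$, which gives (2).

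## 3 Theoretical Analysis of the Robustness of FDA

The main result, for finite populations and no overlap, is in Section 3.1. Section 3.2 adds the overlap, and Section 3.3 gives lower bounds.

### 3.1 The case without overlap

Label the elements of each $D_i$ by $0,1,\dots,|D_i|-1$ so that $g_i$ is nondecreasing. The algorithm does not use these labels. Write $X\le Y$ if $X_i\le Y_i$ for every $i$. Our assumptions are the following.

**(A1.1)** The overlap $X_0$ is absent, so that $g(X)=\sum_ig_i(X_i)$.

**(A1.2)** For some $\delta>0$, if $X\le Y$ and $g(Y)-g(X)>\delta$, then $f(Y)>f(X)$.

Assumption (A1.2) holds with $\delta=2\eta$ if $|f-g|\le\eta$. It continues to hold if we add to $f$ any nondecreasing function of $X$, however large, or apply a strictly increasing transformation to $f$. Thus $f$ may have interactions of every order and many local optima.

A *step* is a pair $e=(i,j)$ with $1\le j<|D_i|$. Its indicator and its weight are

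$$I_e(X)=\mathbf 1[X_i\ge j],\qquad w_e=\frac{g_i(j)-g_i(j-1)}{\delta}.$$

We say that $X$ *misses* $e$ if $I_e(X)=0$. The number $n$ of steps satisfies $m\le n\le qm$.

We first analyze a single selection. Let $X$ have a product distribution. Let $\sigma\in\{0,1\}$ be a random variable indicating that $X$ is selected, with $a=E\sigma>0$. Put

$$S_e=EI_e,\qquad \Delta_e=E[I_e\mid\sigma=1]-S_e,\qquad \Delta_e^-=\max\{-\Delta_e,0\},\qquad V=\sum_e(I_e-S_e).$$

Given numbers $c_e\ge0$, define

$$c(X)=\sum_ec_eI_e(X),\qquad W(X)=\sum_ec_e\min\{c_e,1\}\,S_e\,(1-I_e(X)).$$

We call $h:D\to[-\infty,\infty)$ a *depth function* if

**(H1)** $h(Y)\ge h(X)+c(Y)-c(X)$ whenever $X\le Y$, and

**(H2)** $\sigma=0$ when $h(X)<0$, and $\sigma=1$ when $h(X)>1$.

Nothing is assumed about the selection where $0\le h\le1$.

**Lemma 1** *Let $h$ be a depth function, let $\theta\ge2$, and put $z=(c-Ec)/\theta$. Suppose that $W\ge160\,\theta$ at every point with $0\le h<6$ and $z<3$. Then there is a number $\rho\ge0$ such that*

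$$\sum_ec_e\Delta_e\ge\theta\rho,\tag{3}$$

$$\sum_ec_e\Delta_e^-\le10\rho,\tag{4}$$

$$\sum_e\Delta_e\ge1-a-(L+2)\rho-\frac na\,P(|V|>L)\qquad\text{for every }L>0.\tag{5}$$

**Proof:** Write $\langle x\rangle=\min\{1,\max\{0,x\}\}$, and define

$$u=h-z,\qquad \psi=\mathbf 1[h\ge0]\,\Big\langle\frac{u+2}5\Big\rangle,\qquad \rho=\frac{E|\sigma-\psi|}{a}.$$

By (H1) and $\theta\ge2$,

$$u(Y)\ge u(X)+\tfrac12\big(c(Y)-c(X)\big)\qquad\text{for }X\le Y.\tag{6}$$

Hence $\psi$ is nondecreasing.

Let $X^{(i)}$ be obtained from $X$ by replacing $X_i$ with an independent copy $X_i'$. For any function $\phi$ and any step $e=(i,j)$, the symmetry between $X_i$ and $X_i'$ gives

$$\mathrm{Cov}(I_e,\phi)=E\Big[\mathbf 1[X_i<j\le X_i']\,\big(\phi(X^{(i)})-\phi(X)\big)\Big].\tag{7}$$

In particular, this covariance is nonnegative if $\phi$ is nondecreasing.

**Claim 1** Inequality (3) holds.

Let $\Gamma=\{h\ge0,\ -2\le u<3,\ z<3\}$. On $\Gamma$ we have $h=u+z<6$, and so $W\ge160\,\theta$.

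Suppose that $X\in\Gamma$ misses $e$ and that $Y\ge X$ does not. By (6),

$$\psi(Y)-\psi(X)\ge\min\Big\{1-\psi(X),\frac{c_e}{10}\Big\}\ge\frac{(1-\psi(X))\min\{c_e,1\}}{10}.$$

Insert this in (7), multiply by $c_e/\theta$, and sum over $e$. We obtain

$$E[z\psi]\ge\frac{E[W(1-\psi)\mathbf 1_\Gamma]}{10\,\theta}\ge16\,E[(1-\psi)\mathbf 1_\Gamma].\tag{8}$$

Next we verify the pointwise inequality

$$z(\sigma-\psi)+16(1-\psi)\mathbf 1_\Gamma\ge|\sigma-\psi|.\tag{9}$$

It is clear if $\sigma=\psi$. Two cases remain.

- Let $\sigma=1>\psi$. Then $h\ge0$ and $u<3$, so $z>-3$. If $z\ge1$, the first term suffices. If $z<1$, then $u>-1$ and the point lies in $\Gamma$. The left side is then at least $13(1-\psi)$.
- Let $\sigma=0<\psi$. Then $0\le h\le1$ and $u>-2$, so $z<3$. If $z\le-1$, the first term suffices. If $z>-1$, then $u<2$, the point lies in $\Gamma$, and $\psi<4/5$. The left side is then at least $16-19\psi\ge\psi$.

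Taking expectations in (9) and using (8) gives $E[z\sigma]\ge a\rho$. Since $E[z\sigma]=(a/\theta)\sum_ec_e\Delta_e$, the claim follows.

**Claim 2** Inequality (4) holds.

Define

$$y=\sum_{e:\,\Delta_e<0}c_e(I_e-S_e),\qquad v=\frac y2+\langle z\rangle,\qquad \chi=\mathbf 1[h\ge0\text{ and }h>v].$$

For $X\le Y$ we have $v(Y)-v(X)\le c(Y)-c(X)$. Thus $\chi$ is nondecreasing by (H1), and $E[y\chi]\ge0$ by (7). The product $y(\sigma-\chi)$ is negative in only two cases.

- Let $y>0$, $\sigma=0$ and $\chi=1$. Then $h\ge0$ and $v<h\le1$, so $y<2$ and $z<1$. Hence $u>-1$ and $|\sigma-\psi|>1/5$.
- Let $y<0$, $\sigma=1$ and $\chi=0$. Then $0\le h\le v<1$, so $y\ge-2$ and $z>0$. Hence $u<1$ and $|\sigma-\psi|>2/5$.

It follows that $y(\sigma-\chi)\ge-10|\sigma-\psi|$ everywhere. Therefore

$$-a\sum_ec_e\Delta_e^-=E[y\sigma]\ge-10\,a\rho .$$

**Claim 3** Inequality (5) holds.

The Efron–Stein inequality [13] states that $\mathrm{Var}\,\psi\le\frac12\sum_iE(\psi(X^{(i)})-\psi(X))^2$. Since $\psi$ is nondecreasing with values in $[0,1]$, this and (7) give

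$$\mathrm{Var}\,\psi\le\sum_iE\Big[\mathbf 1[X_i<X_i']\big(\psi(X^{(i)})-\psi(X)\big)\Big]\le\sum_e\mathrm{Cov}(I_e,\psi)=E[V\psi].$$

Moreover,

$$\mathrm{Var}\,\sigma-\mathrm{Var}\,\psi=\mathrm{Cov}(\sigma-\psi,\sigma+\psi)\le2a\rho .$$

Finally, $|V|\le n$ implies $E[V(\sigma-\psi)]\ge-La\rho-nP(|V|>L)$. Together these yield

$$a\sum_e\Delta_e=E[V\sigma]\ge a(1-a)-(L+2)a\rho-nP(|V|>L).\qquad\blacksquare$$

By (3) and (4), the movement in the wrong direction is at most $10/\theta$ times the net progress. When the remaining gap is $\Phi\le m$ in units of $\delta$, we will be able to take $\theta$ of order $\Phi^2/m$. The loss accumulated while the gap falls to $\Phi$ is then of order $m/\Phi$, which is smaller than the gap until $\Phi$ is of order $\sqrt m$. The next lemma makes this precise.

Fix $\gamma\in[m^{-1/2},1]$ and put

$$\omega=\sum_{e:\,w_e<\gamma}w_e,\qquad \Lambda=\frac{\ln(3+\gamma^2m)}{\gamma}.\tag{10}$$

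Note that $\gamma\Lambda\ge1$. For a fixed $\varepsilon\in(0,1)$, define

$$\kappa=\frac{2^{-16}}q,\qquad C_1=1+\frac{5+\ln(q^2/\varepsilon)}{\kappa},\qquad R=8\omega+320\,qC_1\Lambda,\qquad H=\frac R\varepsilon.$$

From now on, $c_e=w_e$ if $w_e\le1$, and $c_e=H$ otherwise. Let $d(X)=\sum_ec_e(1-I_e(X))$. A point with $d<H$ misses no step with $w_e>1$, so

$$g^*-g(X)=\delta\,d(X)\qquad\text{if }d(X)<H.\tag{11}$$

We call $s:D\to[0,1]$ *admissible* if $s(Y)=1$ whenever there is a point $X\le Y$ with $s(X)>0$ and $g(Y)-g(X)>\delta$. Under (A1.2), every $s$ that equals one above some level of $f$ and zero below it is admissible.

Consider product distributions $p_1,p_2,\dots$, with $p_1$ uniform, and admissible functions $s_1,s_2,\dots$. At time $t$, a point $X$ drawn from $p_t$ is selected with probability $s_t(X)$. This defines $a_t$, which we assume positive, and also $S_e(t)$ and $\Delta_e(t)$. Let $\Phi_t$ be the mean of $d$ under $p_t$, and put

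$$\xi_e(t)=S_e(t+1)-S_e(t)-\Delta_e(t),$$

$$\theta(x)=\kappa x\min\{1,\gamma+x/n\},\qquad \theta_t=\theta(\max\{\Phi_t,R\}).$$

The numbers $\xi_e(t)$ will be the sampling errors. A step is *lost* at time $t$ if $S_e(t)<1/(2q)$.

**Lemma 2** *Suppose that for every $t\le\tau$:*

**(B1)** *either $\Phi_t\ge R$, or $s_t=1$ on $\{d<R\}$;*

**(B2)** *$\big|\sum_{k\le t}\xi_e(k)\big|\le1/(4q)$ for every $e$, and $\big|\sum_{k\le t}\theta_k^{-1}\sum_ec_e\xi_e(k)\big|\le\Lambda$.*

*Then (3)–(5) hold at each $t\le\tau$ with $\theta=\theta_t$ and with numbers $\rho_t\ge0$ satisfying $\sum_{t\le\tau}\rho_t\le C_1\Lambda$. Moreover, for every $t\le\tau+1$,*

$$\sum_{e\text{ lost at time }t}c_e\le R/8.\tag{12}$$

**Proof:** Since $S_e(1)\ge1/q$, (12) holds at $t=1$. The following three claims complete an induction on $t$.

**Claim 1** If (12) holds at a time $t\le\tau$, then Lemma 1 applies at that time with $\theta=\theta_t$.

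We have $\theta_t\ge\kappa\gamma R\ge2$. Define

$$h_0(Y)=\max\{c(Y)-c(X):X\le Y,\ s_t(X)>0\},$$

where the maximum of the empty set is $-\infty$. This function satisfies (H1). It satisfies (H2) by admissibility, because $X\le Y$ and $c(Y)-c(X)>1$ imply $g(Y)-g(X)>\delta$.

If $\Phi_t\ge R$, take $h=h_0$. Otherwise take $h=\max\{h_0,\,1+R-d\}$, which is again a depth function by (B1).

Let $U=\max\{\Phi_t,R\}$, and consider a point $X$ with $0\le h<6$ and $z<3$. If $\Phi_t\ge R$, then $d(X)=\Phi_t-\theta_tz\ge(1-3\kappa)U$. Otherwise $h<6$ gives $d(X)>R-5$. In both cases $d(X)\ge U/2$.

Let $J$ consist of the steps that $X$ misses, that are not lost, and that have $c_e\ge\gamma$. By (12) and $\omega\le R/8$, we have $\sum_Jc_e\ge U/4$. Put $A=\sum_Jc_e\min\{c_e,1\}$. Then $A\ge\gamma U/4$.

If the steps of $J$ with $c_e>1$ contribute at least $U/8$ to $\sum_Jc_e$, then also $A\ge U/8$. If they do not, the other steps of $J$ do, and the Cauchy–Schwarz inequality gives $A\ge U^2/(64n)$. Consequently,

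$$W(X)\ge\frac A{2q}\ge\frac{U}{128q}\max\big\{\gamma,\min\{1,U/n\}\big\}\ge\frac U{256q}\min\{1,\gamma+U/n\}=256\,\theta_t .$$

**Claim 2** If Lemma 1 applies at times $1,\dots,t$, where $t\le\tau$, then $\sum_{k\le t}\rho_k\le C_1\Lambda$.

Every $\Phi_k$ lies in $[0,nH]$. On this interval the function

$$F(x)=\int_x^{nH}\frac{dr}{\theta(\max\{r,R\})}$$

is nonnegative, decreasing and convex. By convexity and (3),

$$F(\Phi_{k+1})-F(\Phi_k)\ge\frac{\Phi_k-\Phi_{k+1}}{\theta_k}\ge\rho_k+\frac1{\theta_k}\sum_ec_e\xi_e(k).$$

Summing and using (B2), we get $\sum_{k\le t}\rho_k\le F(0)+\Lambda$. Furthermore,

$$\kappa F(0)\le\frac1\gamma+\int_R^{nH}\frac{dr}r+\int_R^\infty\frac{dr}{r(\gamma+r/n)}=\frac1\gamma+\ln\frac n\varepsilon+\frac1\gamma\ln\Big(1+\frac{\gamma n}R\Big).$$

The first term on the right is at most $\Lambda$. Since $\ln m=\ln(\gamma^2m)+2\ln(1/\gamma)\le3\Lambda$, the second is at most $(3+\ln(q/\varepsilon))\Lambda$. Since $\gamma n/R\le q\gamma^2m$, the third is at most $(1+\ln q)\Lambda$. Hence $F(0)+\Lambda\le C_1\Lambda$.

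**Claim 3** Under the hypothesis of Claim 2, (12) holds at time $t+1$.

If $e$ is lost at time $t+1$, then $S_e(1)\ge1/q$ and (B2) give $\sum_{k\le t}\Delta_e^-(k)\ge1/(4q)$. By (4) and Claim 2, the sum in (12) is at most $40\,qC_1\Lambda\le R/8$. $\blacksquare$

We can now treat finite populations.

**Theorem 3** *There is a constant $C=C(q,\alpha)$ with the following property. Assume (A1.1) and (A1.2). Let $\gamma\in[m^{-1/2},1]$, define $\omega$ and $\Lambda$ by (10), and let*

$$T=C\big(m+\Lambda\sqrt{m\ln m}\big),\qquad N\ge C\,T\ln m .$$

*Then, with probability at least $1-1/m$, the FDA of Section 2.1 has a generation $t\le T$ in which at least $M$ points of $Pop(t)$ satisfy*

$$g(X)\ge g^*-C\delta(\omega+\Lambda).$$

**Proof:** Take $\varepsilon=(1-\alpha)/2$ and $p_t=p(\cdot,t)$. The variable $V$ is a centered sum of $m$ independent terms, each with range at most $q$. Hoeffding's inequality [13] gives $P(|V|>L)\le2\exp(-2L^2/(q^2m))$. We can therefore fix $L=O(\sqrt{m\ln m})$ such that, for every product distribution,

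$$\frac{2n}\alpha P(|V|>L)\le\frac\varepsilon2.\tag{13}$$

Let $T_0$ be the least integer with

$$\varepsilon T_0/2>2n+(L+2)C_1\Lambda.\tag{14}$$

If $C$ is large, then $n\le T_0\le T$.

To break ties, give each sampled point an independent uniform mark, and order the pairs (value of $f$, mark) lexicographically. In generation $t$, condition on the past and on the $(M+1)$-st best pair. Let $s_t(X)$ be the probability that $X$, with a fresh mark, beats this pair. The function $s_t$ is admissible.

The law of the pairs has no atoms, so two standard properties of order statistics apply. First, the $M$ parents, listed in random order, are conditionally independent with law $s_tp_t/a_t$. Second, given the past, $a_t$ is distributed as the $(M+1)$-st smallest of $N$ independent uniform numbers. By Hoeffding's inequality,

$$\alpha/2\le a_t\le1-\varepsilon\qquad\text{for all }t\le T_0,\tag{15}$$

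except with probability at most $T_0\big(\exp(-\alpha^2N/2)+\exp(-2\varepsilon^2N)\big)$.

We verify (B2) by Freedman's inequality [14]. It concerns a martingale that starts at zero, has increments of absolute value at most $b$, and has total conditional variance at most $v$. Such a martingale reaches absolute value $x$ with probability at most $2\exp(-x^2/(2v+2bx))$.

In each generation, reveal the $(M+1)$-st pair and then the parents one at a time. The sums in (B2) become martingales with at most $T_0M$ nonzero increments. We set the increments to zero in generations with $a_t<\alpha/2$, which changes nothing on the event (15).

For the sum of the $\xi_e(k)$, we can take $b=1/M$, $v=T_0/M$ and $x=1/(4q)$.

Now consider the second sum in (B2), multiplied by $\gamma$. A parent $X$ contributes

$$\frac{\gamma\,\big(c(X)-E[c\mid\sigma=1]\big)}{M\theta_t}.$$

Since $0\le c\le nH$ and $\theta_t\ge\kappa\gamma\max\{\Phi_t,R\}$, we can take $b=n/(\varepsilon\kappa M)$. Under $p_t$, the function $d$ is a sum of independent terms in $[0,qH]$. Hence $\mathrm{Var}\,c=\mathrm{Var}\,d\le qH\Phi_t$, and $\mathrm{Var}(c\mid\sigma=1)\le2qH\Phi_t/\alpha$. As $H\Phi_t\le\max\{\Phi_t,R\}^2/\varepsilon$, we can take

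$$v=\frac{2qT_0}{\alpha\varepsilon\kappa^2M},\qquad x=1\le\gamma\Lambda .$$

Thus (B2) holds up to time $T_0$, except with probability $2(n+1)\exp(-\Omega(M/T_0))$.

Suppose that (15) and (B2) hold and that $\Phi_t\ge R$ for all $t\le T_0$. Then Lemma 2, together with (5), (13) and (14), gives

$$\sum_{t\le T_0}\sum_e\Delta_e(t)\ge\frac{\varepsilon T_0}2-(L+2)C_1\Lambda>2n .$$

But the left side equals $\sum_e\big(S_e(T_0+1)-S_e(1)-\sum_{t\le T_0}\xi_e(t)\big)$, which is at most $2n$. So (15) and (B2) imply that $\Phi_t<R$ for some $t\le T_0$.

At the first time with $\Phi_t<R$, Markov's inequality shows that $\{d<H\}$ has probability at least $1-\varepsilon=\alpha+\varepsilon$ under $p_t$. Given the past, at least $M$ points of $Pop(t)$ lie in this set, except with probability $\exp(-2\varepsilon^2N)$. By (11), these points satisfy $g^*-g<\delta H=O(\delta(\omega+\Lambda))$.

For large $C$, the three exceptional probabilities sum to at most $1/m$. $\blacksquare$

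**Corollary 4** *Assume (A1.1), and let $N=\lceil C'm\ln^{3/2}m\rceil$ with $C'=C'(q,\alpha)$ sufficiently large. Each of the following holds with probability at least $1-1/m$ within $O(m^2\ln^2m)$ evaluations.*

*(a) Under (A1.2), FDA samples a point with $g\ge g^*-O(\delta\sqrt m)$.*

*(b) If $|f-g|\le\eta$ with $\eta>0$, FDA samples a point with $f\ge f^*-O(\eta\sqrt m)$.*

*(c) If $g$ counts the ones in a string of $m$ bits and (A1.2) holds with $1\le\delta\le\sqrt m$, FDA samples a string with $O(\delta^2\ln(3+m/\delta^2))$ zeros.*

**Proof:** For (a), take $\gamma=m^{-1/2}$, so that $\omega\le q\sqrt m$ and $\Lambda=\sqrt m\ln4$. Part (b) follows with $\delta=2\eta$. For (c), take $\gamma=1/\delta$, so that $\omega=0$ and $\Lambda=\delta\ln(3+m/\delta^2)=O(\sqrt m)$. In each case $T=O(m\sqrt{\ln m})$. $\blacksquare$

The algorithm does not need to know $\delta$ or $\gamma$. Part (c) shows that the error can be much smaller than its worst-case value: for constant $\delta$, only $O(\ln m)$ bits are wrong.

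The proof of Theorem 3 uses only the admissibility of each $s_t$. The theorem therefore remains true if, before each generation, an adversary who knows the past chooses a new $f$ satisfying (A1.2) with the same $g$ and $\delta$.

### 3.2 The case with overlap

Now the model uses the dependence of every block on $X_0$ and neglects all other dependencies. We assume the following.

**(A2.1)** The population is infinite, as in Section 2.2.

**(A2.2)** There is a value $X_0^*$ such that $g(X_0^*,\cdot)$ has maximum $g^*$, and the functions $f(X_0^*,\cdot)$ and $g(X_0^*,\cdot)$ satisfy (A1.2).

Nothing is required at the other values of $X_0$.

**Theorem 5** *There is a constant $C=C(q,\alpha)$ such that, under (A2.1) and (A2.2), for all $t\ge C(m^{5/2}+\ln|D_0|)$,*

$$\beta(t)\ge\min\{f(X):g(X)\ge g^*-C\delta\sqrt m\}.$$

*In particular, if $|f-g|\le\eta$ with $\eta>0$, then $\beta(t)\ge f^*-O(\eta\sqrt m)$ for all these $t$.*

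**Proof:** Use the notation of Section 3.1 on the set $\{X_0=X_0^*\}$, with $\gamma=m^{-1/2}$ and $\varepsilon=1/2$. Then $R=O(\sqrt m)$. Let $B$ be the subset on which $d<R$. By (11), $g\ge g^*-\delta R$ on $B$.

Suppose that $\beta(t)<\min_Bf$ for all $t\le\tau$. By (2), it suffices to show that $\tau=O(m^{5/2}+\ln|D_0|)$.

For $t\le\tau$ we have $s_t=1$ on $B$, so the points of $B$ keep positive probability. Let $p_t$ be $p(\cdot,t)$ conditioned on $X_0=X_0^*$. It is a product distribution, the function $s_t(X_0^*,\cdot)$ is admissible, and $a_t>0$. By (1), all $\xi_e(t)$ vanish. Hence Lemma 2 applies. Summing (5) with $L=n$ gives

$$\sum_{t\le\tau}(1-a_t)\le n+(n+2)C_1\Lambda=O(m^{3/2}).\tag{16}$$

The events $\{X_i\ge j\}$ within a block are nested, and the blocks are independent. So with probability at least $(2q)^{-m}$, a point drawn from $p_t$ misses only lost steps. By (12), such a point lies in $B$. Thus $a_t\ge(2q)^{-m}$. Considering $a_t\ge1/2$ and $a_t<1/2$ separately, we get

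$$\ln(1/a_t)\le2m\ln(2q)\,(1-a_t).\tag{17}$$

Following the treatment of the overlap in [1], we now track the marginal probability of $X_0^*$. It is multiplied by $a_t/\alpha$ in generation $t$. By (16) and (17),

$$0\ge\ln p(X_0^*,\tau+1)\ge-\ln|D_0|+\tau\ln(1/\alpha)-O(m^{5/2}).$$

This is the required bound on $\tau$. $\blacksquare$

Assumption (A2.1) cannot in general be replaced by a population of polynomial size. Let $\alpha<1/2$ and $D_0=\{0,1\}$. Let $f=g$ equal $3m/4$ when $X_0=0$, and let it count the ones among $m$ bits when $X_0=1$. For $m\le N\le m^{O(1)}$, with probability tending to one, every parent in the first generation has $X_0=0$. The value $X_0=1$ is then never sampled again.

### 3.3 Lower bounds

Here $D=\{0,1\}^m$, there is no overlap, and $|X|$ is the number of ones in $X$. Part (a) below uses the familiar device of flattening a function on all typical points; compare the lower bound for learning in [8]. We include the proof to have a statement about optimization.

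**Theorem 6** *Let $\eta>0$ and $Q\ge1$. In each of the following cases there are a linear function $g$ and a function $f$ with $|f-g|\le\eta$ that have the stated property.*

*(a) For any given randomized algorithm that evaluates $f$ at most $Q$ times, with probability at least $1/2$ every evaluated point satisfies*

$$g^*-g\ge\eta\Big(\sqrt{\frac m{2\ln(4Q)}}-1\Big).$$

*(b) For FDA with an infinite population, fixed $\alpha$ and large $m$, we have $\beta(t)\le f^*-\Omega(\eta\sqrt m)$ for all $t$.*

*(c) For the (1+1) evolutionary algorithm with uniform initialization and mutation rate $1/m$, with probability at least $3/8$ the first $Q$ evaluated points all satisfy*

$$g^*-g\ge\eta\Big(\frac m{8\lceil\log_2(8Q)\rceil}-1\Big).$$

**Proof:** (a) Put $w=\eta\sqrt{2/(m\ln(4Q))}$. Choose $X^*$ uniformly, and let $g(X)$ be $w$ times the number of positions where $X$ agrees with $X^*$. Call $X$ *flat* if $|g(X)-wm/2|\le\eta$. Put $f=wm/2$ at flat points and $f=g$ elsewhere.

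By Hoeffding's inequality, a fixed point fails to be flat with probability at most $1/(2Q)$. Fix the random choices of the algorithm, and consider the points that it evaluates when every answer is $wm/2$. With probability at least $1/2$ they are all flat, and in that case they are the points actually evaluated. A flat point has $g^*-g\ge wm/2-\eta$. Averaging over the random choices yields a suitable $X^*$.

(b) By scaling, it suffices to treat one value of $\eta$. Let

$$\alpha'=\min\{\alpha,1-\alpha\},\qquad r=\sqrt{m/\alpha'},\qquad g=|X|,\qquad Z=|X|-m/2 .$$

Put $f=g-2Z$ where $0<Z\le4r$, and $f=g$ elsewhere. We can take $\eta=8r$, and $f^*=m$ for large $m$.

Let $\mu_t$ be the mean of $Z$ at time $t$, so that $\mu_1=0$. Since $\mathrm{Var}\,Z\le m/4$, Chebyshev's inequality gives

$$P(|Z-\mu_t|>r)<\alpha'.\tag{18}$$

In particular $\beta(1)\ge m/2-r$. By (2), the set

$$\{f\ge m/2-r\}=\{|Z|\le r\}\cup\{Z>4r\}$$

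has probability at least $\alpha$ at all times. With (18), this forces $|\mu_t|\le2r$ or $\mu_t>3r$.

By the Cauchy–Schwarz inequality, $|\mu_{t+1}-\mu_t|\le\sqrt{m/(4\alpha)}<r$. So $|\mu_t|\le2r$ for all $t$. By (18), the set $\{f>m/2\}=\{Z>4r\}$ has probability less than $\alpha$. Hence $\beta(t)\le m/2=f^*-\Omega(\eta\sqrt m)$.

(c) This algorithm flips each bit of its current point with probability $1/m$ and keeps the result unless it is worse. Put

$$k=2\lceil\log_2(8Q)\rceil,\qquad w=\frac\eta{2k},\qquad g=w|X|,\qquad f=g-2w\,(|X|\bmod k).$$

A mutation flips at least $k/2$ bits with probability at most $1/(k/2)!\le1/(4Q)$. So with probability at least $3/8$, the initial point has at most $m/2$ ones and no such mutation occurs.

Along accepted moves, $\lfloor|X|/k\rfloor$ never decreases, and while it is constant the remainder $|X|\bmod k$ never increases. After the quotient has increased once, the remainder is below $k/2$, so the quotient cannot increase again. Every evaluated point therefore has $|X|\le m/2+2k$, which gives the bound. $\blacksquare$

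For polynomial $Q$, part (a) shows that no black-box algorithm improves the error in Corollary 4(a) or 4(b) by more than a factor $O(\sqrt{\ln m})$. This holds even for algorithms that use the values of $f$ and learn dependencies of any order. Part (b) shows that the order of the error in Theorem 5 is exact.

These results give a quantitative answer, for the functions considered here, to the question raised in [1]. Neglecting interactions that reverse no blockwise improvement larger than $\delta$ costs $O(\delta\sqrt m)$ in $g$. In the worst case, a richer model could recover at most a factor $O(\sqrt{\ln m})$ of this loss with polynomially many evaluations.

## 4 Conclusion

FDA with truncation selection does not need an exact decomposition of the objective function. For bounded blocks without overlap, under the ranking condition (A1.2), a population of nearly linear size reaches an error $O(\delta\sqrt m)$ in $g$ after nearly quadratically many evaluations. With a common overlap, the corresponding bound holds for the selection threshold of an infinite population.

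We have not closed the factor $\sqrt{\ln m}$ between the upper bound and the black-box lower bound, and we have not optimized the dependence on $q$. Finite populations on continuous blocks also remain to be treated.
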